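# A short proof of the nonsmooth maximum principle in Banach state space, with corrected constants

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of Seierstad's maximum principle for control systems that are Lipschitz continuous in a Banach state. The differential equation is replaced by an exact penalty, and the multipliers are obtained from finite dimensional problems. For separable or reflexive state spaces the original constants are recovered, provided the Lipschitz rank $M_G$ of the end constraint exceeds $1/2$, as the constraint qualification tacitly requires. In an arbitrary Banach space, the end constrained theorem is proved when, in addition, the rank $M_\phi$ of the criterion is taken to be at least $M_G/2$. The free end theorem is proved there with the radius in its adjoint inequality tripled. Counterexamples show that none of these provisos can be dropped and that their constants are best possible.

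## 1. Introduction

Seierstad (2000) extended the maximum principle of Clarke (1976) to Lipschitz systems in a general Banach space, by a method related to that of Yong (1990). His is the only proof of this result known to me. It constructs an infinite dimensional mollifier, proves a maximum principle for Gâteaux differentiable systems, and applies Ekeland's principle twice. It also builds invariant separable subsystems, represents the dual of $L_2(J,X)$, and passes to the limit in the pointwise adjoint inequality three times.

The proof below needs no smooth maximum principle, linearized equation, subsystem or representation theorem, and it uses Ekeland's principle once. The adjoint function is given by an explicit formula in the multiplier of a penalty term. The adjoint condition is kept in a form that is closed under limits by definition, and is made pointwise in a single lemma.

Theorems 1 and 2 below are Seierstad's Theorems 2 and 3, with the provisos on constants listed in the abstract. Without these provisos the printed statements are false, as the Appendix shows. The Appendix is not used in the proof.

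The individual devices have a history. Exact penalization, combined with finitely many controls and finite dimensional subspaces, is found in the work of Ioffe (1984, 2019), which is the closest in method. Treating the state as a free variable is a form of the decoupling of Clarke (1993). Smoothing of Lipschitz data goes back to Warga (1975), and for chattering see Gamkrelidze (1978). The finite intersection argument is due to Dubovitskii and Milyutin, see Dmitruk and Osmolovskii (2014). The end constraint is removed by Ekeland's principle as in Clarke (1976) and Seierstad (2000), and the latter also uses a countable closing-off argument. For smooth dynamics in reflexive spaces, see Kipka and Ledyaev (2014).

## 2. Terminology and notation

Let $X,Y$ be real Banach spaces and $J=[0,T]$. Measurability and integrals of vector functions are those of Bochner. A *rank* of a map is any Lipschitz constant for it. Clarke's directional derivative and generalized gradient are written $d^0f(x)(w)$ and $\partial f(x)$, see Clarke (1983). If $f$ is concave and Lipschitz, $\partial f(x)$ is the convex weak\* compact set of supergradients, and the ordinary directional derivative is $\min\{\langle w,x^*\rangle:x^*\in\partial f(x)\}$.

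For a map $f$ into a Banach space $Z$, Lipschitz near $\hat x$, and for $\hat z^*\in Z^*$ with $|\hat z^*|\le\beta$, put

$$d^\beta(f,\hat x,\hat z^*)(w):=\limsup\,\langle\lambda^{-1}[f(x+\lambda w)-f(x)],z^*\rangle, \tag{1}$$

where $x\to\hat x$, $\lambda\searrow0$, and $z^*\to\hat z^*$ weak\* with $|z^*|\le\beta$. Upper limits are infima of suprema over neighbourhoods. Like $d^0f$, this expression is sublinear in $w$. It increases with the *radius* $\beta$, and $d^{r\beta}(f,\hat x,r\hat z^*)=r\,d^\beta(f,\hat x,\hat z^*)$ for $r>0$.

Finally, let $\kappa:=1$ if $X$ is separable or reflexive, and $\kappa:=3$ otherwise.

## 3. The control system

Let $\mathcal U$ be a family of measurable controls from $J$ into a metric space $U$. Let $g:J\times X\times U\to X$ be such that $g(\cdot,x,u(\cdot))$ is measurable for all $x\in X$ and $u\in\mathcal U$. A *system pair* $(x,u)$ consists of a control $u\in\mathcal U$ and a solution of

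$$x(t)=x_0+\int_0^tg(r,x(r),u(r))\,dr,\qquad t\in J. \tag{2}$$

Given $\phi:X\to\mathbb R$, $G:X\to Y$ and a closed convex set $C\subset Y$, the problem is to maximize $\phi(x(T))$ over the system pairs with $G(x(T))\in C$. Let $(x^*,u^*)$ be optimal. The standing assumptions are the following.

**(3)** There are $\varsigma>0$ and $M_*,M^*\in L_1(J,\mathbb R)$ such that, for all $t$ and all $u\in\mathcal U$, the map $g(t,\cdot,u(t))$ is bounded by $M_*(t)$ and has rank $M^*(t)$ on $B(x^*(t),\varsigma)$. On $B(x^*(T),\varsigma)$, the maps $\phi$ and $G$ have ranks $M_\phi$ and $M_G$.

**(4)** Switching between two members of $\mathcal U$ on a measurable set gives a member of $\mathcal U$. Moreover, up to null sets, $\mathcal U$ is closed for the pseudometric $\sigma(u,u'):=\operatorname{meas}\{t:u(t)\ne u'(t)\}$.

The space $(\mathcal U,\sigma)$ is then complete: if $\sum\sigma(u_k,u_{k+1})<\infty$, the sequence $u_k(t)$ is eventually constant for a.e. $t$.

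## 4. Necessary conditions

Put $\beta(t):=(M_\phi+M_G)\exp\int_t^TM^*$. In the conditions below, the exceptional null set may depend on $u$ or $w$.

**Theorem 1** (Free end.) *Let $Y=\{0\}$ and $M_G=0$. There is an absolutely continuous $p:J\to X^*$, with $|p(t)|\le\beta(t)$ and $p(T)\in\partial\phi(x^*(T))$, such that for all $u\in\mathcal U$ and $w\in X$,*

$$\langle g(t,x^*(t),u(t)),p(t)\rangle\le\langle g(t,x^*(t),u^*(t)),p(t)\rangle\quad\text{a.e.}, \tag{5}$$

$$-\tfrac d{dt}\langle w,p(t)\rangle\le d^{\kappa\beta(t)}\big(g(t,\cdot,u^*(t)),x^*(t),p(t)\big)(w)\quad\text{a.e.} \tag{6}$$

The constraint qualification concerns quintuples $(x,\hat u,p,\hat p,y^*)$, where $(x,\hat u)$ is a system pair, $p:J\to X^*$ is absolutely continuous, $\hat p\in X^*$ and $y^*\in Y^*$. Given $\varepsilon'>0$, consider these four conditions, required for all $u\in\mathcal U$ and $w\in X$:

$$\sigma(\hat u,u^*)\le\varepsilon', \tag{7}$$

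$$\int_J\langle g(t,x(t),u(t))-g(t,x(t),\hat u(t)),p(t)\rangle\,dt\le\varepsilon', \tag{8}$$

$$-\tfrac d{dt}\langle w,p(t)\rangle\le d^{\beta(t)}\big(g(t,\cdot,\hat u(t)),x(t),p(t)\big)(w)\quad\text{a.e.}, \tag{9}$$

$$\begin{gathered}\langle w,p(T)-\hat p\rangle\le d^{M_G}(G,x(T),y^*)(w),\\ |\hat p|\le\varepsilon',\qquad|y^*|>1/2,\qquad\langle C-G(x(T)),y^*\rangle\ge0.\end{gathered} \tag{10}$$

**Theorem 2** (End constraint.) *Let the ranks be chosen so that*

$$M_G>1/2,\quad\text{and, if }\kappa=3,\quad M_\phi\ge M_G/2. \tag{11}$$

*Suppose there are $y\in Y$ and $\varepsilon'>0$ such that $\langle y,y^*\rangle\ge\varepsilon'$ for every quintuple satisfying (7)–(10).*

*Then there are $\lambda_0\ge0$ and $y^*\in Y^*$, not both zero, elements $\hat p,\check p\in X^*$, and an absolutely continuous $p:J\to X^*$ with $|p(t)|\le\beta(t)$, such that (5) holds, (9) holds for $(x,\hat u)=(x^*,u^*)$, and*

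$$\begin{gathered}\langle C-G(x^*(T)),y^*\rangle\ge0,\qquad p(T)=\hat p+\check p,\qquad\hat p\in\lambda_0\partial\phi(x^*(T)),\\ \langle w,\check p\rangle\le d^{M_G}(G,x^*(T),y^*)(w)\quad\text{for all }w\in X.\end{gathered} \tag{12}$$

**Remark 1** (The constants.) By (1), condition (10) requires $1/2<|y^*|\le M_G$, so the qualification is empty unless $M_G>1/2$. Condition (11) can always be met by enlarging the ranks, with (9) and (10) then referring to the enlarged ranks.

The factor $\kappa$ does not appear in Seierstad (2000). The argument preceding his (46) identifies $d^\beta$ at a functional with $d^\beta$ at its restriction to a subspace. But functionals on a subspace cannot always be extended so as to keep both the norm bound and weak\* closeness to a given functional.

**Remark 2** (Neighbourhood dependent null sets.) Suppose the null sets in (6) and (9) are also allowed to depend on the weak\* neighbourhood of zero used in forming the upper limit (1). Then both theorems hold with $\kappa=1$ in every Banach space. For this, simply omit Step 2 in the proof of Lemma 2.

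## 5. Proofs

We first penalize (2). Lemma 1 then produces a multiplier, and Lemma 2 reads off the adjoint and terminal conditions from it.

**The penalty.** By the Picard existence theorem and Gronwall's inequality, there is a closed $\sigma$-ball $D\subset\mathcal U$ about $u^*$, of positive radius, on which (2) has solutions $x^u$ satisfying

$$|x^u-x^*|_\infty\le\varsigma/2,\qquad|x^u-x^{u'}|_\infty\le2e^{\int_JM^*}\int_{\{u\ne u'\}}M_*.$$

Let $H$ be a map into a Banach space $Z$, of rank $L$ on $B(x^*(T),\varsigma)$. It will be $\phi$ or $(\phi,G)$. Put

$$b(t):=L\exp\int_t^TM^*,\qquad\nu:=M^*b\,dt+L\delta_T,\qquad E:=L_1(\nu,X),$$

where $\delta_T$ is the unit mass at $T$. Thus $\nu([t,T])=b(t)$. For any measurable $x:J\to X$ with $\sup_t|x(t)-x^*(t)|<\varsigma$, and any $u\in\mathcal U$, define

$$R(x,u):=x_0+\int_0^{(\cdot)}g(r,x(r),u(r))\,dr-x\in E,\qquad F(x,u):=\big(H(x(T)),R(x,u)\big).$$

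By (3), $F$ is jointly continuous, and Lipschitz in $x$ for the supremum norm. We claim that

$$|H(x(T))-H(x^u(T))|\le|R(x,u)|_E,\qquad u\in D. \tag{13}$$

Indeed, let $e(t):=\int_0^tM^*|x-x^u|$. Then $|x-x^u|\le|R|+e$ pointwise, so $(be)'\le M^*b|R|$ a.e. Hence $L|x(T)-x^u(T)|\le L|R(T)|+\int_JM^*b|R|$, which gives (13).

**The adjoint function.** For $q\in E^*$ with $|q|\le1$, define $p_q:J\to X^*$ by

$$\langle w,p_q(t)\rangle:=\langle1_{[t,T]}w,q\rangle.$$

Then $|p_q(t)|\le b(t)$ and $|p_q(t)-p_q(t')|\le|b(t)-b(t')|$. So the functions $p_q$ are absolutely continuous and equicontinuous. For $a\in L_1(J,X)$ and measurable $A\subset[0,T)$,

$$\Big\langle\int_0^{(\cdot)}a,\,q\Big\rangle=\int_J\langle a,p_q\rangle\,dt,\qquad\langle1_Aw,q\rangle=-\int_A\tfrac d{dt}\langle w,p_q\rangle\,dt. \tag{14}$$

The first identity holds because $\int_0^{(\cdot)}a=\int_J1_{[t,T]}a(t)\,dt$ in $E$. The two sides of the second are measures that agree on intervals.

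**Stationarity.** Let $K$ be the product of the closed unit balls of $Z^*$ and $E^*$, with its compact weak\* topology. Given a bounded measurable $v:J\to X$, call $(\hat u,\pi)\in D\times K$ *stationary in direction $v$* if

$$\limsup\,\langle\lambda^{-1}[F(x+\lambda v,u)-F(x,u)],\pi'\rangle\ge0, \tag{15}$$

where $x\to x^{\hat u}$ uniformly, $u\to\hat u$, $\pi'\to\pi$ in $K$, and $\lambda\searrow0$. Call the pair *stationary* if this holds for all $v$. An upper limit is upper semicontinuous in the point at which it is taken. Hence, for each $v$, **the pairs satisfying (15) form a closed subset of $D\times K$.**

**Lemma 1** *Let $\psi:Z\to\mathbb R$ be concave and of rank $1$, and let $\varepsilon\ge0$. Suppose that an interior point $\hat u$ of $D$ maximizes $\psi(H(x^u(T)))-\varepsilon\sigma(u,\hat u)$ over $D$, and write $\hat x=x^{\hat u}$. Then there is $\pi=(m,q)\in K$ such that $(\hat u,\pi)$ is stationary, $m\in\partial\psi(H(\hat x(T)))$, and*

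$$\langle R(\hat x,u),q\rangle\le\varepsilon T\quad\text{for all }u\in\mathcal U. \tag{16}$$

By (14), the left side of (16) is the integral in (8), with $x=\hat x$ and $p=p_q$.

**Proof** All the conditions are closed in the compact set $K$. It therefore suffices to treat finitely many directions $v_1,\dots,v_n$ and controls $u_1,\dots,u_n$.

The function $\Psi(z,e):=\psi(z)-|e|_E$ is concave, and its supergradients lie in $K$. By (13),

$$\Psi(F(x,u))\le\Psi(F(\hat x,\hat u))+\varepsilon\sigma(u,\hat u),\qquad u\in D. \tag{17}$$

For small $s,\theta\in\mathbb R^n$, put $x_s:=\hat x-\sum s_iv_i$ and

$$f(s,\theta):=F(x_s,\hat u)+\sum\theta_i\,[F(x_s,u_i)-F(x_s,\hat u)].$$

Let $\theta\ge0$. Divide $J$ into $N$ equal intervals, use $u_i$ on a fraction $\theta_i$ of each, and use $\hat u$ on the rest. The resulting control $u^N$ is within $T\sum\theta_i$ of $\hat u$, so it lies in $D$. If $A_i^N$ is the set where $u_i$ is used, then $\int_0^t(1_{A_i^N}-\theta_i)a\to0$ uniformly in $t$ for continuous $a$, and by density for all $a\in L_1(J,X)$. Thus $F(x_s,u^N)\to f(s,\theta)$. By (17), the origin is therefore the unique maximizer, on a small cube $[0,\rho]^{2n}$, of

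$$\Psi\circ f-\ell,\qquad\text{where }\ell(s,\theta):=\varepsilon T\sum\theta_i+|s|^2+|\theta|^2.$$

The averages $f_\lambda(s,\theta):=\int_{[0,1]^n}f(s+\lambda\zeta,\theta)\,d\zeta$ are $C^1$ and tend uniformly to $f$ as $\lambda\searrow0$. So maximizers $\xi_\lambda=(s_\lambda,\theta_\lambda)$ of $\Psi\circ f_\lambda-\ell$ on the cube tend to $0$. For small $\lambda$, every direction $h\ge0$ is feasible at $\xi_\lambda$, whence

$$\min\{\langle f_\lambda'(\xi_\lambda)h,\pi\rangle:\pi\in\partial\Psi(f_\lambda(\xi_\lambda))\}\le\ell'(\xi_\lambda)h.$$

By separation in $\mathbb R^{2n}$, the compact convex set $f_\lambda'(\xi_\lambda)^*\partial\Psi(f_\lambda(\xi_\lambda))-\ell'(\xi_\lambda)$ meets the nonpositive orthant. Hence some $\pi_\lambda\in\partial\Psi(f_\lambda(\xi_\lambda))$ satisfies, for all $i$,

$$\langle\partial_{\theta_i}f_\lambda(\xi_\lambda),\pi_\lambda\rangle\le\varepsilon T+o(1),\qquad\langle\partial_{s_i}f_\lambda(\xi_\lambda),\pi_\lambda\rangle\le o(1). \tag{18}$$

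Let $\pi=(m,q)$ be a cluster point of $\pi_\lambda$ as $\lambda\searrow0$. The supergradient inequality passes to the limit, so $m\in\partial\psi(H(\hat x(T)))$. Since $\partial_{\theta_i}f_\lambda(\xi_\lambda)\to(0,R(\hat x,u_i))$ in norm, the first inequality in (18) gives (16) for $u_i$.

Finally, $\partial_{s_i}f_\lambda(\xi_\lambda)$ is an average of quotients $\lambda^{-1}[f(s+\lambda e_i,\theta_\lambda)-f(s,\theta_\lambda)]$, with $s\in s_\lambda+[0,\lambda]^n$ and $e_i$ the $i$th unit vector. At least one of these quotients satisfies the second inequality in (18). With $x:=x_{s+\lambda e_i}$, it equals

$$-\lambda^{-1}[F(x+\lambda v_i,\hat u)-F(x,\hat u)]+O(|\theta_\lambda|).$$

This gives (15) for $v_i$. □

**Lemma 2** *Let $(\hat u,(m,q))$ be stationary, and write $\hat x=x^{\hat u}$, $p=p_q$. Then, for every $w\in X$,*

$$\langle w,p(T)\rangle\le d^1(H,\hat x(T),m)(w), \tag{19}$$

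$$-\tfrac d{dt}\langle w,p(t)\rangle\le d^{\kappa b(t)}\big(g(t,\cdot,\hat u(t)),\hat x(t),p(t)\big)(w)\quad\text{a.e.} \tag{20}$$

**Proof** Inequality (19) is (15) for $v=1_{\{T\}}w$.

Let $h(t)$ be the left side of (20). For a finite set $S\subset X$ and $n\ge1$, call $(a,z)\in X\times X^*$ an *$(S,n)$-witness at $t$* if

- $a=\lambda^{-1}[g(t,x+\lambda w,\hat u(t))-g(t,x,\hat u(t))]$ for some $x,\lambda$ with $|x-\hat x(t)|<1/n$ and $0<\lambda<1/n$;
- $|z|\le b(t)$, and $|\langle e,z-p(t)\rangle|<1/n$ for all $e\in S$;
- $\langle a,z\rangle>h(t)-1/n$.

*Step 1: witnesses exist a.e.* Let $A\subset[0,T)$ have positive measure. By (14), condition (15) for $v=1_Aw$ reads

$$\limsup\int_A\big\langle\lambda^{-1}[g(t,x(t)+\lambda w,u(t))-g(t,x(t),u(t))],p_{q'}(t)\big\rangle\,dt\ge\int_Ah\,dt.$$

Here $u$ may be replaced by $\hat u$, since the error is at most $2b(0)|w|\int_{\{u\ne\hat u\}}M^*$, which tends to $0$. By equicontinuity, $p_{q'}(t)\to p(t)$ on $S$ uniformly in $t$ as $q'\to q$. So for suitable $x,\lambda,q'$, the two factors of the integrand form an $(S,n)$-witness on a measurable subset of $A$ of positive measure.

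A maximal disjoint family of such subsets is countable and covers $J$ up to a null set. We can thus fix, for each $(S,n)$, a witness at a.e. $t$, taken from countably many measurable functions. After discarding a null set, these witnesses lie in a separable subspace of $X\times X^*$.

*Step 2: one null set suffices.* Choose a countable set $\Sigma\subset X$ whose closure contains the first components of the fixed $(S,n)$-witnesses, for all $n$ and all finite $S\subset\Sigma$. To obtain it, start with any countable set, adjoin countably many points to meet the requirement for its finite subsets, repeat, and take the union. Let finite sets $S_n$ increase to $\Sigma$.

For a.e. $t$ we have an $(S_n,n)$-witness $(a_n,z_n)$ for every $n$. Let $z$ be a weak\* cluster point of $(z_n)$. Then $p(t)-z$ vanishes on $\Sigma$, hence on every $a_n$. The functionals

$$\tilde z_n:=z_n+p(t)-z$$

cluster at $p(t)$, have norm at most $3b(t)$, and satisfy $\langle a_n,\tilde z_n\rangle>h(t)-1/n$. This proves (20) with $\kappa=3$.

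For $\kappa=1$ it suffices to ensure that $z=p(t)$. If $X$ is separable, take $\Sigma$ dense. If $X$ is reflexive, adjoin at each stage also countably many unit vectors norming the span of $p(J)$ and of the second components of the witnesses used so far. Then $\Sigma$ norms a closed, hence weak\* closed, subspace containing $p(t)$ and all $z_n$. So again $z=p(t)$. □

**Proof of Theorem 1 (free end case)** Apply the lemmas with $H=\phi$, $L=M_\phi$, $\psi(z)=z$, $\varepsilon=0$ and $\hat u=u^*$. Then $m=1$ and $b=\beta$. Inequality (19) says that $p(T)\in\partial\phi(x^*(T))$, and (20) is (6). If (5) failed on a set of positive measure, switching from $u^*$ to $u$ on that set would contradict (16). □

**Proof of Theorem 2 (end constrained case)** We use the principle of Ekeland (1974) in this form: if $\Phi$ is continuous on a complete pseudometric space $(D,\sigma)$ and $\Phi(u^*)\ge\sup\Phi-\varepsilon^2$, then some $\hat u$ with $\sigma(\hat u,u^*)\le\varepsilon$ maximizes $\Phi-\varepsilon\sigma(\cdot,\hat u)$.

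Choose $c\in(0,1]$ with $cM_\phi\le M_G$, and give $Z=\mathbb R\times Y$ the norm $|(a,y')|:=\frac12\max(c|a|,|y'|)$. Then $H:=(\phi,G)$ has rank $L=M_G/2$, and (11) gives $\kappa b\le\beta$. Put

$$C_k:=[\phi(x^*(T))+k^{-2},\infty)\times C,\qquad\psi_k:=-\operatorname{dist}(\cdot,C_k).$$

For large $k$, Ekeland's principle gives $u_k$ with $\sigma(u_k,u^*)\le1/k$, to which Lemma 1 applies with $\psi_k$ and $\varepsilon=1/k$. Denote the multiplier by $\pi_k=(m_k,q_k)$, with $m_k=(\lambda_k,y_k^*)$. Put $x_k=x^{u_k}$ and $p_k=p_{q_k}$.

By optimality of $u^*$, the point $H(x_k(T))$ lies outside $C_k$, so the supergradient $m_k$ has norm $1$. Moreover, $\psi_k$ does not decrease if the first coordinate is increased, or if the second is replaced by a point of $C$. Hence

$$\lambda_k\ge0,\qquad\langle C-G(x_k(T)),y_k^*\rangle\ge0,\qquad\lambda_k/c+|y_k^*|=1/2. \tag{21}$$

By (19), $p_k(T)$ is majorized by $\lambda_kd^0\phi(x_k(T))+d^{1/2}(G,x_k(T),y_k^*)$. Both terms are sublinear. The Hahn–Banach theorem, applied on the diagonal of $X\times X$, therefore gives

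$$p_k(T)=\hat p_k+\check p_k,\qquad\hat p_k\in\lambda_k\partial\phi(x_k(T)),\qquad\check p_k\le d^{1/2}(G,x_k(T),y_k^*). \tag{22}$$

Pass to a subnet along which $\pi_k\to\pi=((\lambda_0,y^*),q)$, and let $p=p_q$. By closedness, $(u^*,\pi)$ is stationary. The two inequalities in (21) pass to the limit. Lemma 2 and the splitting just used give (9) for $(x^*,u^*)$, and (12). Since $R(x_k,u)\to R(x^*,u)$ in norm, (16) holds at $u^*$ with $\varepsilon=0$, and (5) follows by switching.

Suppose that $(\lambda_0,y^*)=0$. Fix $r>1$ with $r/2\le M_G$ and $(r-1)M_G/2<\varepsilon'$. By (22), $|\hat p_k|\le\lambda_kM_\phi\to0$ and $|\check p_k|\le M_G/2$. By (21), $|ry_k^*|\to r/2>1/2$. In view of (16) and (20)–(22), the quintuple

$$\big(x_k,\ u_k,\ p_k,\ \hat p_k-(r-1)\check p_k,\ ry_k^*\big)$$

eventually satisfies (7)–(10). Then $\langle y,ry_k^*\rangle\ge\varepsilon'$, contradicting $y_k^*\to0$ weak\*. □

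## Appendix

Three examples show that the factor $3$ and the two bounds in (11) cannot be improved. In all of them $J=[0,2]$, $x_0=0$, all measurable controls are allowed, and products carry the maximum norm.

Let $N\ge4$ be an integer, $\eta=1/N$, $c=1-3\eta$ and $0<\tau<1$. For $t\in[1,2)$ let $d_0(t),d_1(t),\dots$ be the base $N$ digits of $t-1$, and put $B_n:=\{t\in[1,2):d_n(t)\ne0\}$. Let $h_n:\mathbb R\to\mathbb R$ be the continuous function vanishing at $0$ with slope $1$ on $(\eta^{n+2},\eta^n)$, slope $1-2\eta$ on $(\eta^n,\eta^{n-1})$, and slope $0$ elsewhere. For $\eta^{n+1}\le s\le\eta^n$,

$$h_n(s)=s-\eta^{n+2}\ge(1-\eta)s,\qquad\sup_{j\ne n,n+1}h_j(s)<h_n(s). \tag{23}$$

Indeed, $s-h_j(s)$ is at least $\eta^{n+1}$ for $j<n$, and at least $2(1-\eta)\eta^{n+2}$ for $j>n+1$.

A *cell* is the following system, with state $(s,\xi)\in\mathbb R\times\ell_\infty$ and control $u\in[-1,1]$:

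$$\dot s=u,\ \ \dot\xi=0\ \text{ on }[0,1),\qquad\dot s=0,\ \ \dot\xi_n=\tau1_{B_n}(t)h_n(s)\ \text{ on }[1,2].$$

The right side takes values in $\mathbb R\times c_0$, is measurable in $t$, and has rank $\tau$. Put

$$\Gamma(s,\xi):=c\tau s-\sup_n\xi_n.$$

This function has rank $1+\tau$. Its generalized gradients have the form $(c\tau,-\mu)$, with $\mu\ge0$ and $|\mu|=1$. Since $\xi_n(2)=\tau(1-\eta)h_n(s(1))$, (23) shows that $\Gamma\le0$ at every end point.

Write $a(t,s,\lambda)$ for the vector with coordinates $1_{B_n}(t)[h_n(s)-h_n(s-\lambda)]/\lambda$. These coordinates lie in $[0,1]$ and have sum at most $3$. The next lemma rests on the nonmeasurability of free ultrafilters, an idea due to Sierpiński (1938).

**Lemma A** *Given $\varepsilon>0$ and finitely many positive $\mu_k\in\ell_\infty^*$, there is a set $Q\subset[1,2)$ of outer measure $1$ with the following property. For each $t\in Q$ and each $k$,*

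$$\langle a(t,s,\lambda),z\rangle\le\tfrac12(|z|-|\mu_k|)+4\varepsilon$$

*for all $\lambda>0$, all $s$ below some positive number, and all $z$ in some weak\* neighbourhood of $\mu_k$.*

**Proof** Regard $\mu=\sum\mu_k$ as a Radon measure on the compact space of ultrafilters on $\mathbb N$. Only finitely many points have mass at least $\varepsilon$. Let $Q$ consist of those $t$ for which $d_n(t)\to0$ along each free ultrafilter among these points.

The corresponding digit sequences form a subgroup of finite index in $(\mathbb Z/N\mathbb Z)^{\mathbb N}$, which is therefore not null. It is invariant under changes of finitely many digits. By the zero–one law it has outer measure $1$.

Fix $t\in Q$. For large $n_0$, the set $P=\{n\ge n_0:t\in B_n\}$ belongs to no ultrafilter of mass at least $\varepsilon$. By regularity and compactness, $P$ splits into finitely many sets $P_j$ with $\mu(P_j)<\varepsilon$. For $s<\eta^{n_0+1}$, the vector $a=a(t,s,\lambda)$ is supported in $P$. Put $\bar a:=\sum_j(\sup_{P_j}a)1_{P_j}$.

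For $z$ near $\mu_k$ we have $\langle1_{P_j},z\rangle<\varepsilon$ for all $j$, so $\langle\bar a,z\rangle\le3\varepsilon$. Also $|a-\bar a+\frac12\mathbf 1|\le\frac12$, so $\langle a-\bar a,z\rangle\le\frac12(|z|-\langle\mathbf 1,z\rangle)$. Since $\langle\mathbf 1,z\rangle\to|\mu_k|$, the lemma follows. □

An inequality between measurable functions that holds at almost every point of $Q$ holds a.e. on $[1,2]$. In the applications we can therefore let $\varepsilon\to0$.

**Example 1** (The factor $3$.) Take one cell and $\phi=\Gamma$. Then $u^*=0$ is optimal and $\beta(0)=(1+\tau)e^{2\tau}$. Suppose Theorem 1 held with some $\kappa'\in[1,3)$ in place of $\kappa$, and write $p=(p^s,p^\xi)$.

By (6), $p^\xi\equiv-\mu$ is constant, and $p^s$ is constant on $[0,1]$. By (5), $p^s(1)\le0$, while $p^s(2)=c\tau$. Lemma A and (6) with $w=(-1,0)$ give $\dot p^s\le\frac\tau2(\kappa'\beta(0)-1)$ a.e. on $[1,2]$. Hence $3-6\eta\le\kappa'\beta(0)$, which is false for small $\eta$ and $\tau$.

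**Example 2** (The bound $M_G>1/2$.) Let $X=\mathbb R^2$, with $(\dot\alpha,\dot\gamma)=u\in[0,1]^2$ on $[0,1)$ and zero velocity afterwards. Let $Y=c_0$, let $C$ be its positive cone, and put

$$\phi=M_\phi\alpha\quad(M_\phi>0),\qquad G_k=\tau(\gamma/k^2-\alpha/k)\quad(k\ge1).$$

The constraint forces $\alpha=0$, so $u^*=0$ is optimal. Suppose the conclusion of Theorem 2 held. Then $p$ is constant with nonpositive components, $y^*\ge0$, and

$$p^\gamma=\tau\sum y_k^*/k^2,\qquad p^\alpha=\lambda_0M_\phi-\tau\sum y_k^*/k.$$

This gives $y^*=0$ and then $\lambda_0=0$, a contradiction. Yet for $M_G=2\tau\le1/2$ no quintuple satisfies (10), so the qualification holds.

**Example 3** (The bound $M_\phi\ge M_G/2$.) Adjoin to Example 2 the $c_0$-sum of cells $(s_k,\xi_k)$, $k\ge1$, controlled from the unit ball of $c_0$, and add $\Gamma(s_k,\xi_k)$ to $G_k$. Since $\Gamma\le0$ at end points, $u^*=0$ remains optimal. The conclusion of Theorem 2 fails for the same reason as before.

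Take $M_G=1+3\tau$ and $M_\phi=\vartheta M_G$, where $0<\vartheta<1/2$ is given. Choose $\eta$ and $\tau$ so small that $\beta(0)<3/2-3\eta$. We show that, for small $\varepsilon'$, no quintuple satisfies (7)–(10). Suppose that one does. Below, $s_k$ means $s_k(1)$, and the constants in $O(\varepsilon')$ do not depend on the quintuple.

By (10), $y^*\ge0$ and

$$(p(2)-\hat p)_k=(c\tau y_k^*,-\mu_k)\in y_k^*\,\partial\Gamma(s_k,\xi_k(2)),\qquad|\mu_k|=y_k^*,\qquad\sum|\hat p_k|\le\varepsilon'.$$

By (9), $p_k^\xi$ is constant, and $p_k^s$ is constant on $[0,1]$. In (8), change finitely many cell controls to $\operatorname{sign}p_k^s(1)$ on the set $\{t<1:\hat u(t)=0\}$. With (7), this gives $\sum|p_k^s(1)|\le\varepsilon'/(1-\varepsilon')$.

Suppose $s_k>0$, say $\eta^{n+1}\le s_k<\eta^n$. By (23), $\mu_k$ is carried by $\{n,n+1\}$. Near $s_k$, the functions $h_n$ and $h_{n+1}$ have slopes at least $1-2\eta$, and only finitely many $h_j$ are nonconstant. Integrating (9) over $[1,2]$, with $w$ the unit vector of the coordinate $s_k$, therefore gives

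$$p_k^s(1)\le\tau[c-(1-2\eta)(1-\eta)]y_k^*+2|\hat p_k|=-2\tau\eta^2y_k^*+2|\hat p_k|.$$

So these indices contribute $O(\varepsilon')$ to $|y^*|$. Hence there is a finite set $I$ of indices with $s_k\le0$ such that $m:=\sum_Iy_k^*\ge1/2-O(\varepsilon')$.

Now let $w$ have entry $-1$ in the coordinates $s_k$, $k\in I$, and zeros elsewhere. For $z^*$ near $p(t)$ with $|z^*|\le\beta(0)$, apply Lemma A to the functionals $\hat p_k^\xi-z_k^{*\xi}$, $k\in I$. They are near $\mu_k$, and their norms have sum at most $\beta(0)+\varepsilon'$. Then (9) gives

$$\sum_I\dot p_k^s\le\tfrac\tau2(\beta(0)-m)+O(\varepsilon')\quad\text{a.e. on }[1,2].$$

Integration yields $(2c+1)m\le\beta(0)+O(\varepsilon')$. Thus $3/2-3\eta\le\beta(0)+O(\varepsilon')$, which is false for small $\varepsilon'$.
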